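\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bF}{\bm{\mathcal{F}}}
\newcommand{\bN}{\bm{\mathcal{N}}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\eps}{\epsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Sharp Generalization Bounds for Regularized Multi-task Learning from a Single Entropy Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we sharpen the bound of Zhang, Tao, Hu and Li on the probability that some task in regularized multi-task learning (RMTL) has a large gap between its expected and empirical risks. We ask two questions: 1) how much of the Chernoff bound for a finite class survives when the cardinality is replaced by one covering number? 2) on how many points must that number be computed? Suppose that a $[0,1]$-valued loss class has an $\ell_1$ cover of radius $r$ and size $\N$ on any $n$ points, and fix $\eta>0$. With $N\geq n/\eps$ samples, the gap exceeds $\eps+(2+\eta+C\eps)r$ with probability at most $8\N\exp\{-2N\eps^2(1-C\chi)\}$. Here $C$ depends only on $\eta$, and $\chi$ is the entropy per point $\ln(e\N)/n$, multiplied by a logarithm of its reciprocal if $r>0$. Thus $n$ need not grow with $N$. Both constants $2$ are optimal, and for $r=0$ a matching lower bound shows that the correction $\chi$ has the right order. For the simultaneous failure of a group of dependent tasks, we obtain the same type of bound with the joint Chernoff exponent of the group.
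\end{abstract}

\section{Introduction}

Most guarantees for multi-task learning concern the risk averaged over the tasks \cite{MPR,Yousefi}, and so allow an individual task to generalize badly. Zhang, Tao, Hu and Li \cite{ZTHL} studied instead the probability that at least one of $M$ tasks has a large discrepancy between its expected and empirical risks. Their main result, Theorem 5.3, bounds this probability by a sum over task groups. For losses in $[0,1]$, the term of a group $\Lambda$ contains a dependence coefficient and the product
\begin{equation}\label{eq:old}
\bN(\Lambda,\bm\xi/8,2N)\exp\Big\{-\frac{N}{32M^2}\sum_{m\in\Lambda}(\xi^{[m]})^2\Big\}.
\end{equation}
Here $N$ is the sample size, the $\xi^{[m]}$ are the tolerances, and the first factor is a covering number on $2N$ points. The theorem requires a lower bound on $N$, and its consistency statement requires the dependence coefficients to tend to zero.

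A union bound and Pollard's inequality \cite{Pollard} already remove those coefficients and the factor $M^2$. The benchmark is therefore the best single-task theory, which has three branches.

The first counts the patterns of a binary class. Devroye \cite{Devroye} reached Hoeffding's exponent $2N\eps^2$ with the growth function on $N^2$ points. Catoni \cite{Catoni} and Leboeuf et al.\ \cite{LLM} optimized the size of the ghost sample, and Iosevich et al.\ \cite{IVW} used a normal approximation. All of these bounds count patterns on at least $N$ points.

The second is due to Talagrand \cite{Talagrand}, who obtained the exponent $2N\eps^2$ with a prefactor polynomial in $N\eps^2$. His bounds assume polynomial covering numbers at every radius, and contain an unspecified constant raised to the dimension of the class.

The third uses the fat-shattering dimension $d$ at one scale $\gamma$. Following \cite{CEP,Aiyer}, Alon, Hanneke, Moran and Waknine \cite{AHMW} recently proved that $O((d+\ln(1/\delta))/\eps^2)$ samples give discrepancy at most $\gamma+\eps$ with probability $1-\delta$. This settles the scale and the order of the sample size, but not its leading constant. Combined with the bounded-differences inequality, it gives the exponent $2N\eps^2-O(\sqrt{dN\eps^2})$.

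\subsection{Overview of Main Results}

We keep the form of \eqref{eq:old}, one covering number times an exponential, and consider the following questions:
\begin{itemize}
\item What are the best exponent and the best radius in a bound of this form?
\item What is lost if the covering number is computed on only $n\ll N$ points?
\end{itemize}
Let $\N$ be the covering number at radius $r$ on $n$ points, and let $\chi$ be the quantity in \eqref{eq:chi}, which is $\ln(e\N)/n$ when $r=0$. Our answers are as follows.
\begin{itemize}
\item Each task contributes at most $8\N\exp\{-2N\eps^2(1-C\chi)\}$ at the tolerance $\eps+(2+\eta+C\eps)r$ (Theorem \ref{thm:main}). Hence the finite-class sample size $\ln(8\N/\delta)/(2\eps^2)$ remains valid up to a factor $1+O(\chi)$, provided that $N\geq n/\eps$. Nothing is assumed at smaller radii or on larger point sets.
\item For a group of dependent tasks, $2\eps^2$ is replaced by a joint Chernoff exponent, which is determined by the law of one observation (Theorem \ref{thm:group}).
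\item Neither constant $2$ can be improved. The correction is also necessary: some classification tasks lose a fraction of order $\chi$ of the exponent (Theorem \ref{thm:lower}).
\end{itemize}
To our knowledge, the upper and lower bounds are new even for one classification task. The gain over \cite{AHMW} lies in the exact leading constant in terms of entropy, and in the second-order term. The constant $C$ is not made explicit, and for $r>0$ a logarithmic factor separates our upper and lower bounds on the second-order term.

As in \cite{Talagrand}, the proof treats small neighborhoods in the class separately. The main new step is a second-moment inequality which pays for the covering number once and shrinks the neighborhoods to radius $4r$ plus a random amount of mean $O(1/n)$.

\subsection{Organization of the Paper}

Section \ref{sec:setup} fixes the setting. Sections \ref{sec:rel} and \ref{sec:ent} define the measures of relatedness and complexity. The upper bounds appear in Section \ref{sec:main}, the lower bounds in Section \ref{sec:lower}, and Section \ref{sec:conc} concludes. Appendices \ref{app:dev} and \ref{app:sym} state the auxiliary inequalities, and Appendix \ref{app:proofs} contains the proofs.

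\section{Problem Setup}\label{sec:setup}

\subsection{Regularized Multi-task Learning}

An observation $\z=(z^{[1]},\dots,z^{[M]})\in\Z$ consists of one example from each task. Its law $P$ is arbitrary, so the tasks may be dependent. The sample $\z_1,\dots,\z_N$ is i.i.d.\ with law $P$.

RMTL selects one predictor per task, subject to a constraint that couples them. Composing the feasible predictors with the losses gives a class $\bF$ of vectors $\f=(f^{[1]},\dots,f^{[M]})$, denoted by $\bF_c^{\mathrm R}$ in \cite{ZTHL}. We regard each $f^{[m]}$ as a function on $\Z$ with values in $[0,1]$; a range $[a,b]$ is handled by rescaling. We take $\bF$ countable to avoid questions of measurability, and write $\F^{[m]}=\{f^{[m]}:\f\in\bF\}$.

\subsection{Task-joint Probability}

Write $Pf=\int f\,dP$ and $P_Nf=N^{-1}\sum_if(\z_i)$. The empirical discrepancy of task $m$ and the task-joint probability are
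\[
t_N^{[m]}=\sup_{f\in\F^{[m]}}|Pf-P_Nf|,\qquad
p_N(\bm\xi)=\Pr\big\{t_N^{[m]}>\xi^{[m]}\text{ for some }m\big\}.
\]
The latter is the quantity bounded in Theorem 5.3 of \cite{ZTHL}.\footnote{That theorem also multiplies the term of each group by the probability that $|f^{[m]}(\z)-Pf^{[m]}|\leq2\xi^{[m]}$ for all $m$ outside the group. We leave these factors out of the comparison, because the bound can fail with them. Take two independent tasks, each with a single loss equal to $0,\frac12,1$ with probabilities $\frac{1-p}2,p,\frac{1-p}2$, and let $\bm\xi=(1/5,3/\sqrt N)$. The sample-size condition holds for large $N$ and the printed bound is at most $16p+o(1)$. However, $p_N(\bm\xi)\to\Pr\{|Z|>6/\sqrt{1-p}\}$ for a standard normal $Z$, which is larger when $p$ is small.}

\section{A Measure of Task-group Relatedness}\label{sec:rel}

The dependence coefficient in the bound of \cite{ZTHL} is defined through the $N$-sample failure events themselves. We use the classical cumulant function of one observation instead.

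\begin{definition}\label{def:I}
Let $\Lambda\subseteq\{1,\dots,M\}$ be nonempty, let $\bm\eps=(\eps_m)_{m\in\Lambda}$ be positive, and let $\tau>0$. For $\f\in\bF$ and $\bm s\in\{\pm1\}^\Lambda$, put
\[
\psi_{\f,\bm s}(\bm\theta)=\ln P\exp\Big\{\sum_{m\in\Lambda}s_m\theta_m(f^{[m]}-Pf^{[m]})\Big\}.
\]
The joint Chernoff exponent of $\Lambda$ is
\[
I_\tau(\Lambda,\bm\eps)=\inf_{\f,\bm s}\ \max_{\bm\theta\geq0,\ \|\bm\theta\|_1\leq4\tau}\big\{\langle\bm\theta,\bm\eps\rangle-\psi_{\f,\bm s}(\bm\theta)\big\}.
\]
\end{definition}

When the norm constraint is inactive, the inner maximum is Cram\'er's exponent for the single vector $\f$. Three estimates show how relatedness enters.
\begin{itemize}
\item For one task, $I_\eps(\{m\},\eps)\geq2\eps^2$. This is Hoeffding's lemma at $\theta=4\eps$.
\item For independent tasks and $\tau\geq\|\bm\eps\|_1$, the choice $\bm\theta=4\bm\eps$ gives $I_\tau\geq2\|\bm\eps\|_2^2$.
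\item If the covariance matrix of $(f^{[m]})_{m\in\Lambda}$ has norm at most $v$ for every $\f$, and $4v\tau\geq\|\bm\eps\|_1$, then $I_\tau\geq e^{-4\tau}\|\bm\eps\|_2^2/(2v)$. Indeed, Taylor's formula gives $\psi_{\f,\bm s}(\bm\theta)\leq e^{4\tau}v\|\bm\theta\|_2^2/2$, and we take $\bm\theta=e^{-4\tau}\bm\eps/v$.
\end{itemize}

\section{Cartesian Product-based Uniform Entropy Numbers}\label{sec:ent}

As in \cite{ZTHL}, we cover $\bF$ by products of $\ell_1$ balls. We allow the best cover to be chosen for each point set.

\begin{definition}
For $\br=(r_m)_{m\in\Lambda}\geq0$ and an integer $n\geq1$, let $\bN(\Lambda,\br,n)$ be the least $K$ with the following property. For any $\z_1,\dots,\z_n\in\Z$, not necessarily distinct, there are $K$ arrays in $[0,1]^{\Lambda\times n}$ such that each $\f\in\bF$ satisfies, for one of these arrays $(c_{m,i})$,
\[
\frac1n\sum_{i=1}^n|f^{[m]}(\z_i)-c_{m,i}|\leq r_m\qquad\text{for all }m\in\Lambda.
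\]
For a scalar class $\G$, the same number is written $\N(\G,r,n)$. To a finite number $\bN=\bN(\Lambda,\br,n)$ we attach
\begin{equation}\label{eq:chi}
h=1+\ln\bN,\qquad \rho=\frac hn,\qquad
\chi=\begin{cases}\rho,&\br=0,\\ \rho\ln(e+1/\rho),&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

For a binary class, $\N(\G,0,n)$ is the growth function. If $n\leq u$ and $j=\lfloor u/n\rfloor$, then
\begin{equation}\label{eq:mono}
\N\Big(\G,\frac{ur}{jn},n\Big)\leq\N(\G,r,u),\qquad\text{where }jn\geq\max\{u/2,\,u-n\}.
\end{equation}
To see this, repeat each of the $n$ points $j$ times, pad the list to length $u$, and average each center of a cover over the $j$ copies.

\section{Generalization Bounds of Regularized Multi-task Learning}\label{sec:main}

Fix $\eta\in(0,1)$. The letter $C$ denotes a constant that depends only on $\eta$ and may change from line to line. All entropy numbers that appear are assumed finite.

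\subsection{Failure of a Whole Task Group}

We begin with the event that one feasible vector overfits every task of a group.

\begin{theorem}\label{thm:group}
Let $\Lambda$ be a nonempty group. Suppose that $0<\eps_m\leq\tau\leq1$ and $r_m\geq0$ for $m\in\Lambda$, and that $1\leq n\leq N\tau$. Then
\begin{multline*}
\Pr\Big\{\exists\f\in\bF\ \forall m\in\Lambda:\ |Pf^{[m]}-P_Nf^{[m]}|>\eps_m+(2+\eta+C\tau)r_m\Big\}\\
\leq2^{|\Lambda|+2}\,\bN(\Lambda,\br,n)\exp\big\{-N\big(I_\tau(\Lambda,\bm\eps)-C\chi\tau^2\big)\big\}.
\end{multline*}
\end{theorem}

\begin{remark}
The entropy number here is that of the coupled class, so a structure shared by the tasks is paid for once. For $k$ independent tasks with $\eps_m=\eps\leq1/k$, the exponent is at least $2kN\eps^2(1-Ck\chi)$. By Section \ref{sec:rel}, pairwise uncorrelated losses give nearly the same exponent when $k\eps$ is small. The component-wise supremum of \cite{ZTHL} is obtained by applying the theorem to $\prod_m\F^{[m]}$.
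\end{remark}

\subsection{Main Results}

The next theorem replaces Theorem 5.3 of \cite{ZTHL}.

\begin{theorem}\label{thm:main}
For each task $m$, choose $\eps_m\in(0,1]$, $r_m\geq0$ and $1\leq n_m\leq N\eps_m$ such that
\[
\eps_m+(2+\eta+C\eps_m)r_m\leq\xi^{[m]}.
\]
Let $\chi_m$ be attached to $\N(\F^{[m]},r_m,n_m)$ by \eqref{eq:chi}. Then, for every joint law $P$,
\begin{equation}\label{eq:main}
p_N(\bm\xi)\leq8\sum_{m=1}^M\N(\F^{[m]},r_m,n_m)\exp\big\{-2N\eps_m^2(1-C\chi_m)\big\}.
\end{equation}
In particular, if each task has one pair $(r_m,n_m)$ with $(2+\eta)r_m<\xi^{[m]}$ and $C\chi_m<1$, then $p_N(\bm\xi)\to0$ exponentially fast as $N\to\infty$.
\end{theorem}

The consistency condition involves one finite number of points per task and no dependence coefficient. With the entropy numbers used in \eqref{eq:old}, the theorem takes the following form.

\begin{corollary}\label{cor}
There is an absolute constant $\xi_0>0$ such that, if $0<\xi^{[m]}\leq\xi_0$ for all $m$, then for every $N$,
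\[
p_N(\bm\xi)\leq8\sum_{m=1}^M\N(\F^{[m]},\xi^{[m]}/8,2N)\exp\{-N(\xi^{[m]})^2\}.
\]
\end{corollary}

\begin{remark}
Tasks with a common tolerance may be merged before \eqref{eq:main} is applied, because $\max_{m\in\Lambda}t_N^{[m]}$ is the discrepancy of the scalar class $\bigcup_{m\in\Lambda}\F^{[m]}$ on $\Z$. The entropy number of this class is at most the sum of the separate ones, and tasks whose losses coincide on $\Z$ are counted once.
\end{remark}

\begin{remark}\label{rem:Devroye}
Consider one binary class with growth function $S$. Put $T=N\eps^2$, and suppose that $\lceil T^2\rceil\leq N\eps$. The bound \eqref{eq:main} is informative only if $h\leq2T$, and then $n=\lceil T^2\rceil$ gives $T\chi\leq2$. Hence
\[
\Pr\{t_N>\eps\}\leq C\,S(\lceil N^2\eps^4\rceil)\,e^{-2N\eps^2}.
\]
At the scale $\eps\asymp N^{-1/2}$, this uses a bounded number of points in place of Devroye's $N^2$. If only the VC dimension is known, Talagrand's prefactor can still be smaller than the one obtained by inserting Sauer's lemma in \eqref{eq:main}.
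\end{remark}

\section{Optimality of the Generalization Bounds}\label{sec:lower}

For independent tasks, $p_N(\bm\xi)\geq\frac12\min\{1,\sum_m\Pr\{t_N^{[m]}>\xi^{[m]}\}\}$. The sum in \eqref{eq:main} is therefore unavoidable in general, and it remains to examine one task.

The factor $2$ in front of $r$ cannot be reduced. Let $P$ be uniform on $N^2$ points, and let $\F$ consist of all functions with values in $\{0,2r\}$, where $0<r\leq1/2$. Then $\N(\F,r,n)=1$ for every $n$, whereas $t_N\geq2r(1-1/N)$ for every sample.

The following theorem shows that the exponent is optimal too, including the order of its correction when $r=0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\geq2$, $\eps>0$ and $T=N\eps^2$. Suppose that an integer $n$ and a real number $k$ satisfy
\[
0<k\leq T\leq n\leq cN\eps,\qquad cTk/n\geq\ln N+N\eps^4.
\]
Then there is a classification task with a finite zero-one loss class $\F$ for which $\N=\N(\F,0,n)$ has $\chi\leq2k/n$, and
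\[
\Pr\{t_N>\eps\}\geq8\N\exp\{-2T+cTk/n\}\geq8\N\exp\{-2N\eps^2(1-c\chi/4)\}.
\]
\end{theorem}

For example, if $N$ is large, $\eps=N^{-1/4}$ and $k=T$, the theorem covers every $n$ between $N^{1/2}$ and $cN^{3/4}$. In the setting of Remark \ref{rem:Devroye}, it shows that a bound $CS(n)e^{-2T}$ fails for $T\leq n\leq cT^2/(1+\ln N)$ and large $N$. So the number $N^2\eps^4$ is optimal up to a factor $O(\ln N)$.

\section{Conclusion}\label{sec:conc}

One entropy number per task, at one radius and on a fixed number of points, controls the task-joint probability almost as well as the cardinality of a finite class would. Our findings can be summarized as follows:
\begin{itemize}
\item Covering at radius $r$ costs essentially $2r$ in the tolerance.
\item Counting patterns on $n$ points costs, in the worst case, a fraction of the exponent of the order of the entropy per point.
\item Task-group relatedness enters simultaneous failure through the joint Chernoff exponent, and no condition on it is needed for consistency.
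\end{itemize}
We have not determined whether the logarithm in \eqref{eq:chi} is necessary for positive radii.

\appendix

\section{Deviation Inequalities}\label{app:dev}

The first lemma reduces a union over the class to a union over a small random neighborhood.

\begin{lemma}\label{lem:loc}
Let $\bN=\bN(\Lambda,\br,n)$, with $\rho$ as in \eqref{eq:chi}, and put
\[
D(\f,\g)=\max_{m\in\Lambda}\big(P|f^{[m]}-g^{[m]}|-4r_m\big)_+.
\]
Let $A_{\f}$ be arbitrary events indexed by a finite subclass $\bF'\subseteq\bF$, and let $V$ be an independent exponential variable with mean $8/n$. Then
\[
\Pr\Big\{\bigcup_{\f\in\bF'}A_{\f}\Big\}\leq2\bN\max_{\g\in\bF'}\E_V\Pr\Big\{\bigcup_{\f\in\bF':\,D(\f,\g)\leq\min\{V,8\rho\}}A_{\f}\Big\}.
\]
\end{lemma}

For scalar classes we use the following hypothesis, in which $\rho_0>0$ is sufficiently small in terms of $\eta$.

\medskip\noindent{\bf (H)} $\G$ is a finite class of $[0,1]$-valued functions on $\Z$ with $\N(\G,r,n)\leq e^h$, where $0\leq r\leq1$, $n\leq N$, $h\geq1$ and $\rho=h/n\leq\rho_0$. We set $H=h\ln(e+1/\rho)$. If $r=0$, the choice $H=h$ is also allowed.

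\begin{lemma}\label{lem:dev}
Assume (H). Let $g\in\G$, $0\leq t\leq4$, $u\geq0$ and $B=\{f\in\G:P|f-g|\leq4r+u\}$. Then
\begin{multline*}
\ln\E\exp\Big\{tN\max_{f\in B}(P_Nf-Pf)\Big\}\leq N\ln Pe^{t(g-Pg)}+(2+\eta+Ct)tNr\\
+C\big(t\sqrt{NH}(\sqrt u+\rho)+tH+Nt^2u\big).
\end{multline*}
\end{lemma}

\section{Entropy and Symmetrization Inequalities}\label{app:sym}

The next two lemmas carry information from $n$ points to larger sets. Polynomial relations between the numbers of traces on sets of different sizes were studied by Alon, Moshkovitz and Solomon \cite{AMS}. We prove the version needed here with a fingerprint argument in the style of \cite{KW}.

\begin{lemma}\label{lem:trace}
Let a set system have growth function $S$ and VC dimension at most $d$, where $d\geq1$ is real. For integers $u\geq m\geq2d$, we have $S(u)\leq S(m)(2u/m)^d$. If also $2u/m\leq\sqrt{m/d}$, then $S(u)\leq S(m)^4$.
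\end{lemma}

Call a set $\delta$-separated if its pairwise distances exceed $\delta$, and write $\ln_+=\max\{\ln,0\}$.

\begin{lemma}\label{lem:ent}
There is an absolute constant $C_0\geq1$ such that the following holds under (H). For every finitely supported probability $\mu$ and every $\delta>0$ with $\delta\geq C_0r$, the size $K$ of a $\delta$-separated subset of $\G$ in $L_2(\mu)$ satisfies
\[
\ln K\leq CH\big(1+\ln_+(\rho/\delta)\big).
\]
\end{lemma}

The last lemma bounds the symmetrized process with a coefficient close to $1$ in front of $Nr$.

\begin{lemma}\label{lem:rad}
Assume (H). Let $Q$ be a probability on $\Z$, let $g\in B\subseteq\G$, and suppose that $Q|f-g|\leq v$ on $B$, where $v\geq r$. For independent $\z_i\sim Q$ and independent uniform signs $\sigma_i$,
\[
R:=\E\max_{f\in B}\sum_{i=1}^N\sigma_i(f-g)(\z_i)\leq(1+\eta)Nr+C\big(\sqrt{NH}(\sqrt v+\rho)+H\big).
\]
\end{lemma}

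\section{Proofs of Main Results}\label{app:proofs}

We freely use the Chernoff and bounded-differences inequalities, symmetrization, contraction and Dudley's entropy integral; see \cite{BLM}. Three further results are quoted.
\begin{itemize}
\item {\it Shifting} \cite{Alon,Frankl}. For every family of subsets of a finite set, there is a family of the same size that is closed under taking subsets and has no more traces on any set.
\item {\it Mendelson--Vershynin} \cite[Theorem 1]{MV}. Say that points $\z_i$ are $\gamma$-shattered if, for some levels $y_i$, the class realizes every choice between $f(\z_i)\leq y_i$ and $f(\z_i)\geq y_i+\gamma$. Let $\mathrm{fat}(\gamma)$ be the largest number of such points. For a class bounded by $1$, any probability $\mu$ and $0<\delta<1$, a $\delta$-separated subset in $L_2(\mu)$ has size at most $(2/\delta)^{C_1\mathrm{fat}(c_1\delta)}$. The constants $c_1,C_1>0$ are absolute.
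\item {\it Bousquet} \cite{Bousquet}, \cite[Theorem 12.5]{BLM}. Let $Y=\max_\phi\sum_{i\leq N}\phi(\z_i)$, where the $\z_i$ are i.i.d.\ and the finitely many functions $\phi$ are centered, are bounded by $1$ and have variance at most $v$. Then $\ln\E e^{\lambda(Y-\E Y)}\leq(Nv+2\E Y)(e^\lambda-1-\lambda)$ for $\lambda\geq0$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:loc}}

Choose disjoint events $A'_{\f}\subseteq A_{\f}$ with the same union. Put $a_{\f}=\Pr\{A'_{\f}\}$ and $a=\sum_{\f}a_{\f}$; we may assume $a>0$.

Draw $n$ auxiliary independent points from $P$. Write $\f\sim\g$ if, for every $m\in\Lambda$, the mean of $|f^{[m]}-g^{[m]}|$ on these points is at most $2r_m$. A cover on these points partitions $\bF'$ into at most $\bN$ cells, and any two members of a cell are related. The Cauchy--Schwarz inequality over the cells, followed by expectation, gives
\[
a^2\leq\bN\sum_{\f,\g}a_{\f}a_{\g}\Pr\{\f\sim\g\}.
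\]
Suppose that $D=D(\f,\g)>0$, and let $m$ attain it. Then $\f\sim\g$ forces the empirical mean of $|f^{[m]}-g^{[m]}|$ to be at most half of its expectation $4r_m+D$. By the Chernoff bound,
\[
\Pr\{\f\sim\g\}\leq e^{-nD/8}=\Pr\{V\geq D\}.
\]
This also holds when $D=0$. The pairs with $D>8\rho$ thus contribute at most $\bN e^{-h}a^2=a^2/e$, so
\[
a^2\leq2\bN\sum_{\g}a_{\g}\,\E_V\sum_{\f:\,D(\f,\g)\leq\min\{V,8\rho\}}a_{\f}.
\]
By disjointness, the inner sum is at most the probability of the corresponding union of the $A_{\f}$. Take the maximum over $\g$ and divide by $a$. \done

\subsection{Proof of Lemma \ref{lem:trace}}

Take $u$ points realizing $S(u)$ traces and shift the traces. We get a family $\mathcal D$ of $S(u)$ subsets of $\{1,\dots,u\}$ that is closed under taking subsets. Its members have size at most $d$, and any set of at most $m$ indices contains at most $S(m)$ members.

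A uniformly random $m$-set contains a given $J\in\mathcal D$ with probability at least $(m/2u)^{|J|}$, since $|J|\leq m/2$. Hence, for every real $j\geq0$,
\begin{equation}\label{eq:small}
|\{J\in\mathcal D:|J|\leq j\}|\leq S(m)(2u/m)^j.
\end{equation}
The choice $j=d$ proves the first assertion.

For $J\in\mathcal D$, let $\mathcal D_J$ consist of the members containing $J$. Let $K(J)$ be the set of indices that lie in at least a fraction $d/m$ of the members of $\mathcal D_J$. Then $J\subseteq K(J)$ and $|K(J)|\leq m$.

Given $A\in\mathcal D$, start with $J=\emptyset$ and, while $A\not\subseteq K(J)$, add to $J$ an element of $A\setminus K(J)$. Each step multiplies $|\mathcal D_J|$ by less than $d/m$, and $A$ stays in $\mathcal D_J$. The process therefore ends with $A\subseteq K(J)$, $J\in\mathcal D$ and $|J|\leq j:=\ln|\mathcal D|/\ln(m/d)$. Each $K(J)$ contains at most $S(m)$ members, so \eqref{eq:small} gives
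\[
|\mathcal D|\leq S(m)^2(2u/m)^j\leq S(m)^2|\mathcal D|^{1/2}.
\]
This proves the second assertion. \done

\subsection{Proof of Lemma \ref{lem:ent}}

We may assume $\delta<1$ and $K\geq2$.

{\it The general case.} Suppose that $d\leq n$ points are $\gamma$-shattered with levels $y_i$, where $\gamma>0$ and $\gamma\geq16r$. By \eqref{eq:mono}, there is a cover of radius $2r$ and size at most $e^h$ on these points. Threshold each center at $y_i+\gamma/2$ to get a binary pattern. A shattering function differs from the center by at least $\gamma/2$ wherever their patterns disagree. So the functions covered by one center have patterns in a Hamming ball of radius $d/4$, which holds at most a fraction $e^{-d/8}$ of all patterns. It follows that $d\leq8h$.

Since $8h<n$, no set of $n$ points is shattered, and so $\mathrm{fat}(\gamma)\leq8h$. With $C_0=\max\{1,16/c_1\}$, the Mendelson--Vershynin theorem gives
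\[
\ln K\leq8C_1h\ln(2/\delta)\leq8C_1h\big(\ln(2/\rho)+\ln_+(\rho/\delta)\big).
\]

{\it The case $r=0$ and $H=h$.} Let $S$ be the growth function of the subgraphs $\{(\z,y):f(\z)>y\}$, $f\in\G$. Then $S(n)\leq e^h<2^n$, so their VC dimension is at most $d=2h$. Define
\[
m_0=n,\qquad m_{i+1}=\big\lfloor\tfrac12m_i\sqrt{m_i/d}\big\rfloor.
\]
For small $\rho_0$ we have $n/d\geq4^6$, and hence $m_{i+1}/d\geq(m_i/d)^{4/3}$. Thus $m_3\geq n^2/d=h/(2\rho^2)$. The second part of Lemma \ref{lem:trace} gives $\ln S(m_3)\leq64h$, and the first part then gives, for all $u$,
\[
\ln S(u)\leq64h+2h\ln_+(4u\rho^2/h).
\]
We now use Dudley's extraction argument \cite{Dudley}. Under the product of $\mu$ and the uniform law on $[0,1]$, any two of the $K$ subgraphs differ on a set of measure at least $\delta^2$. With positive probability, $u=\lceil2\delta^{-2}\ln K\rceil\leq4\delta^{-2}\ln K$ independent points separate all pairs. Hence $K\leq S(u)$, and $x=(\ln K)/h$ satisfies
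\[
x\leq64+2\ln_+(16x)+4\ln_+(\rho/\delta).
\]
The claim follows from $2\ln_+(16x)\leq x/2+C$. \done

\subsection{Proof of Lemma \ref{lem:rad}}

Put $\zeta=\eta/4$. Condition on the sample, let $\mu$ be its empirical measure, and set $s=\max_{f\in B}\|f-g\|_{L_2(\mu)}$. If $r>0$, let $B_0$ be a maximal $C_0r$-separated subset of $B$ containing $g$. If $r=0$, let $B_0=B$. The bound of Lemma \ref{lem:ent} holds for $B_0$ at every $\delta>0$, because for $r>0$ its value at $C_0r$ already bounds $\ln|B_0|$. Dudley's integral yields
\begin{equation}\label{eq:chain}
\E_\sigma\max_{f_0\in B_0}\sum_i\sigma_i(f_0-g)(\z_i)\leq C\sqrt{NH}(s+\rho).
\end{equation}

For $r>0$ we must add the residual $f-f_0$, where $f_0\in B_0$ is within $C_0r$ of $f$. Let $[x]_b$ be $x$ clipped to $[-b,b]$, with $b=C_0^2r/\zeta$. Since $|x-[x]_b|\leq x^2/b$, clipping the residual changes its signed sum by at most $\zeta Nr$. Define
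\[
U(f_0)=\max_{f\in\G}\sum_{i=1}^N\sigma_i\big[(f-f_0)(\z_i)\big]_b.
\]
On any $n$ of the indices, the clipped vectors have a cover of size at most $e^h$, with entries in $[-b,b]$ and total $\ell_1$ error at most $nr$. The expected maximum of their signed sums over these indices is thus at most $nr+b\sqrt{2nh}$. A sum over $N$ indices is $N/n$ times the average of its sums over the $n$-subsets. Therefore
\[
\E_\sigma U(f_0)\leq Nr+Nb\sqrt{2\rho}\leq(1+\zeta)Nr,
\]
provided that $\rho_0\leq\zeta^4/(2C_0^4)$.

Changing one sign changes $U(f_0)$ by at most $2b$, so $U(f_0)$ is sub-Gaussian with variance factor $Nb^2$. Also, $\ln|B_0|\leq CH(1+\ln(1/r))\leq CH/r$. Hence
\begin{equation}\label{eq:res}
\E_\sigma\max_{f_0\in B_0}U(f_0)\leq(1+\zeta)Nr+b\sqrt{2N\ln|B_0|}\leq(1+\zeta)Nr+C\sqrt{NHr}.
\end{equation}

Symmetrization and contraction give $\E s^2\leq v+4R/N$. Average \eqref{eq:chain} and \eqref{eq:res} over the sample, add the clipping error, and use $r\leq v$:
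\[
R\leq(1+2\zeta)Nr+C\sqrt{NH}(\sqrt v+\rho)+C\sqrt{HR}.
\]
The last term is at most $\zeta R+C^2H/\zeta$. Since $(1+2\zeta)/(1-\zeta)\leq1+\eta$, the lemma follows. \done

\subsection{Proof of Lemma \ref{lem:dev}}

We use Cram\'er's change of measure $dQ=e^{tg}dP/Pe^{tg}$, whose density lies in $[e^{-t},e^t]$. Put $v=e^4(4r+u)$. For $f\in B$,
\[
Q|f-g|\leq v,\qquad |(Q-P)(f-g)|\leq Ctv.
\]
Let $Y=N\max_{f\in B}(P_N-Q)(f-g)$. The identity
\[
(P_N-P)f=(P_N-P)g+(P_N-Q)(f-g)+(Q-P)(f-g)
\]
shows that the left-hand side of the lemma is at most
\[
N\ln Pe^{t(g-Pg)}+CNt^2v+\ln\E_Qe^{tY},
\]
where $\E_Q$ refers to an i.i.d.\ sample from $Q$. Bousquet's inequality for $Y/2$, with $\lambda=2t\leq8$, gives
\[
\ln\E_Qe^{tY}\leq(1+Ct)\,t\,\E_QY+CNt^2v.
\]
Symmetrization gives $\E_QY\leq2R$. Apply Lemma \ref{lem:rad} with $\eta/4$ in place of $\eta$, and use $C\sqrt{NHr}\leq\eta Nr/2+C^2H/\eta$. We obtain
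\[
\E_QY\leq(2+\eta)Nr+C\big(\sqrt{NH}(\sqrt u+\rho)+H\big).
\]
The last three displays prove the lemma. \done

\subsection{Proof of Theorem \ref{thm:group}}

Write $\bN=\bN(\Lambda,\br,n)$, $I=I_\tau(\Lambda,\bm\eps)$, $T=N\tau^2$ and $H=n\chi$. Since $\psi_{\f,\bm s}\geq0$, we have $0\leq NI\leq4T$. The asserted bound exceeds $1$ if $I=0$ or $h>4T$. It also exceeds $1$ if $\rho>\rho_0$, once $C\geq4/\rho_0$. The event is empty if some $r_m>1$. We exclude these cases.

By monotone convergence, it suffices to treat a finite subclass, keeping the values $\bN$ and $I$ of the whole class. Fix one of the $2^{|\Lambda|}$ sign patterns of the deviations. Replacing $f^{[m]}$ by $1-f^{[m]}$ where necessary, which changes neither $\bN$ nor $I$, we may consider the events
\[
A_{\f}=\{(P_N-P)f^{[m]}>\eps_m+\beta r_m\text{ for all }m\in\Lambda\}.
\]
Here $\beta=2+\eta+4C_2\tau$, and $C_2$ is the constant of Lemma \ref{lem:dev}.

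Fix a center $\g$, and let $\bm\theta$ attain the maximum in Definition \ref{def:I} for $\g$ with all signs positive. As $I>0$, we have $0<t:=\|\bm\theta\|_1\leq4\tau$. To each $\f$ associate the scalar function $f=t^{-1}\sum_m\theta_mf^{[m]}$, and put $r=t^{-1}\sum_m\theta_mr_m$. Taking the same convex combination of the centers of a cover shows that these functions satisfy (H).

The inequality $D(\f,\g)\leq u$ implies $P|f-g|\leq4r+u$. The event $A_{\f}$ implies $t(P_N-P)f>\langle\bm\theta,\bm\eps\rangle+\beta tr$. By Markov's inequality and Lemma \ref{lem:dev}, in which the term containing $r$ is at most $\beta tNr$,
\[
\Pr\Big\{\bigcup_{D(\f,\g)\leq u}A_{\f}\Big\}\leq\exp\Big\{-NI+C\big(\sqrt{THu}+\sqrt{TH}\,\rho+\tau H+Tu\big)\Big\}.
\]
Now take $u=\min\{V,8\rho\}$. Using $h\leq4T$, $h\leq H$ and $n\leq N\tau$, we get
\[
C\sqrt{THu}\leq\frac{nV}{16}+4C^2T\chi,\qquad \sqrt{TH}\,\rho\leq2T\chi,\qquad \tau H\leq T\chi,\qquad Tu\leq8T\chi.
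\]
Since $\E e^{nV/16}=2$, Lemma \ref{lem:loc} gives $\Pr\{\bigcup_{\f}A_{\f}\}\leq4\bN e^{-NI+CT\chi}$. Summing over the sign patterns finishes the proof. \done

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

Apply Theorem \ref{thm:group} to $\Lambda=\{m\}$ with $\tau=\eps_m$, use $I_{\eps_m}(\{m\},\eps_m)\geq2\eps_m^2$, and sum over $m$. This gives \eqref{eq:main}. For consistency, fix each $\eps_m>0$ small enough to meet the condition on $\xi^{[m]}$. The requirement $n_m\leq N\eps_m$ then holds for all large $N$.

For the corollary it suffices to treat one task. We may assume that $1+\ln\N(\F,\xi/8,2N)\leq N\xi^2$, since the bound is trivial otherwise. In particular, $N\xi\geq1/\xi_0$. Take
\[
\eta=0.1,\qquad\eps=0.72\,\xi,\qquad r=0.13\,\xi,\qquad n=\lfloor N\eps\rfloor.
\]
For small $\xi_0$ we have $n\geq N\xi/2$ and $\eps+(2.1+C\eps)r\leq\xi$, and \eqref{eq:mono} gives $\N(\F,r,n)\leq\N(\F,\xi/8,2N)$. Therefore $\rho\leq2\xi_0$. After decreasing $\xi_0$ once more, $2(0.72)^2(1-C\chi)\geq1$, and \eqref{eq:main} gives the claim. \done

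\subsection{Proof of Theorem \ref{thm:lower}}

We choose a small absolute constant $a>0$, and then $c$ small in terms of $a$. The constants in $O(\cdot)$ depend on neither. Put $X=Tk/n$. The hypotheses imply $\eps\leq c$, $N\eps\geq1$ and
\[
(\ln N)/c\leq X\leq k\leq T\leq n\leq N.
\]
Set $K=\lceil e^k\rceil$, $d=\lfloor k/2\rfloor\geq k/3$ and $p=a^2T/n^2$. Then $Np\geq1$, $dp\leq a^2/2$ and $Tdp\leq ndp\leq a^2X/2$.

{\it Construction.} An example $(x,y)$ is uniform on $\{1,\dots,N^2\}\times\{\pm1\}$. For each $j\leq K$ and each $x$, draw independently a uniform sign $b_j(x)$ and a color $\kappa_j(x)\in\{0,\dots,d\}$, where each nonzero color has probability $p$. Block $j$ consists of the classifiers
\[
g_{j,\bm s}(x)=b_j(x)\,s_{\kappa_j(x)},\qquad s_0=1,\quad s_1,\dots,s_d\in\{\pm1\}.
\]
Let $\F$ contain the losses $(1-yg_{j,\bm s}(x))/2$ from all blocks. Each has expectation $1/2$.

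{\it The growth function.} Fix $n$ inputs, and let $U_j$ be $2$ raised to the number of distinct nonzero colors they receive in block $j$. This block has at most $U_j$ traces on them. The $U_j$ are independent and at most $2^d$, and $\E U_j\leq(1+dp)^n\leq e^{a^2X/2}$. By the Chernoff bound, $\sum_jU_j>2Ke^{a^2X/2}$ has probability at most $\exp(-K2^{-d}/3)$. A union bound over the $N^{2n}$ lists of inputs shows that
\begin{equation}\label{eq:growth}
\N\leq2Ke^{a^2X/2}
\end{equation}
except with probability $\exp(2n\ln N-e^{k/2}/3)\leq e^{-3N}$. Here we used $e^{k/2}\geq N^{1/(2c)}$.

{\it The deviation of one block.} Fix a sample with distinct inputs. For one block,
\[
\max_{\bm s}\sum_iy_ig_{j,\bm s}(x_i)=W_0+\Sigma,\qquad \Sigma=\sum_{l=1}^d|W_l|,
\]
where $W_l$ is the sum of the independent uniform signs $y_ib_j(x_i)$ over the inputs of color $l$. If $W_0+\Sigma>2N\eps$, then $t_N>\eps$.

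For $l\geq1$ we have $\E W_l^2=Np$ and $\E W_l^4\leq4(Np)^2$, so H\"older's inequality gives $\E|W_l|\geq\sqrt{Np}/2$. Also, $\E\Sigma^2\leq d^2Np$. By the Paley--Zygmund inequality, $\Sigma\geq\Delta:=d\sqrt{Np}/4$ with probability at least $1/16$. Note that
\[
\Delta\leq N\eps,\qquad \eps\Delta=\frac{adT}{4n}\geq\frac{aX}{12}.
\]
Let $N_0$ be the number of inputs of color $0$. By Markov's inequality, $N_0\geq N(1-32dp)\geq N/2$ except with probability $1/32$. Both events therefore hold with probability at least $1/32$.

Condition on all colors and on the signs at the inputs of nonzero color, and suppose that both events hold. Let $w$ be the least integer above $2N\eps-\Delta$ with the parity of $N_0$. Then $0<w\leq4N\eps\leq N_0$ and $w^2/(2N)\leq2T-\eps\Delta+O(1)$. The relative entropy of $\mathrm{Bernoulli}((1+x)/2)$ with respect to $\mathrm{Bernoulli}(1/2)$ is at most $x^2/2+x^4$. The standard entropy lower bound on a binomial coefficient thus gives
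\begin{align*}
\ln\Pr\{W_0=w\}&\geq-\frac{w^2}{2N_0}-\frac{w^4}{N_0^3}-\ln(N+1)\\
&\geq-2T+\eps\Delta-O(Tdp+N\eps^4+\ln N)\\
&\geq-2T+aX/12-O(a^2+c)X.
\end{align*}
By our choice of $a$ and $c$, each block forces $t_N>\eps$ with probability at least $q=\exp(-2T+aX/20)$.

{\it Choice of the class.} The sample has distinct inputs with probability at least $1/2$. Given the sample, the blocks are independent, and $e^{-2T}\leq Kq\leq1$. The average of $\Pr\{t_N>\eps\}$ over the random class is therefore at least $\frac12(1-(1-q)^K)\geq Kq/4$. Since $e^{-3N}\leq Kq/8$, some class satisfies both \eqref{eq:growth} and
\[
\Pr\{t_N>\eps\}\geq\frac{Kq}{8}\geq\frac{\N}{16}\exp\Big\{-2T+\frac{aX}{20}-\frac{a^2X}{2}\Big\}\geq8\N e^{-2T+cX}.
\]
The last step uses $cX\geq\ln2$ and $a/20-a^2/2\geq8c$. Finally, \eqref{eq:growth} gives $1+\ln\N\leq2k$. Hence $\chi\leq2k/n$ and $X\geq T\chi/2$, which yields the second inequality of the theorem. \done

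\end{document}
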